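# Triangular Selection of the Best Normal System under Arbitrary Sampling Rules: Finite-Sample Bounds and the Asymptotic Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study fully sequential selection among $k$ independent normal systems in the indifference-zone formulation, using the triangular region with intercept $L/\delta$ and slope $\delta/2$. The sampling rule may depend on all past data. Let $b=L-\log(k-1)$ and $K=\sqrt{L/\pi}\,\arcsin\sqrt{b/L}$. (1) For known variances and $b\ge20$, the best system is eliminated with probability at most $(K+2\log b+8)e^{-b}$. The worst case over rules and configurations is $(1+o(1))Ke^{-b}$ as $b\to\infty$, uniformly in $k$. (2) For unknown, continuously updated variances, replacing $S^2/n$ by $S^2/(n-1-d)$ with $d>L$ gives the same finite-sample bound up to the factor $(d+3L)/(d-L)$. If $d\le\theta L$ with $\theta<1$ and the first stage has size at most $L$, the error exponent deteriorates, even for two equally sampled systems.**

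## I. INTRODUCTION

A ranking-and-selection procedure uses simulation output to find the system with the largest mean. In the indifference-zone formulation [1], it must succeed with probability at least $1-\alpha$ whenever the best mean exceeds all others by at least $\delta$. Many fully sequential procedures follow each pairwise difference until it leaves a triangular region [12], [9]. The region is calibrated by a Brownian motion formula, usually that of Fabian [3].

This calibration restricts the sampling rule. For two systems, the allocation may depend on the observed difference [15]. For more systems, mean-dependent sampling can destroy the Brownian structure [5], and the unequal allocation of [4] uses variances only. Updating the variance estimates causes a second difficulty, and the guarantee for it in [10] is asymptotic.

Wu, Liu and Luo [17] proposed two procedures, KVAS and UVAS, whose sampling rule uses both means and variances. Their Theorem 1 asserts finite-sample validity of KVAS with Fabian's constant. Their Theorem 2 asserts validity of UVAS as $\delta\to0$, and they ask for a finite-sample version. Their proof of Theorem 1 treats the sample sizes as nonrandom and uses no property of the rule. Proposition 1 below shows that such an argument cannot suffice: with their constant and a nominal error of 5%, some rule has error above 10%.

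The closest later work is that of Cheng, Luo and Wu [2], who modify Paulson's bound to obtain finite-sample guarantees under adaptive rules. Flexible sampling is also allowed by the envelope procedure [11], and by likelihood-ratio stopping rules for known [8] and unknown [7] variances, which use other boundaries. To our knowledge, these works neither determine the worst-case error of the triangular region nor validate it in finite samples with updated variances in the boundary.

For independent normal systems, we make three contributions.

1. With known variances, we give a finite-sample error bound for every sampling rule and show that it is asymptotically attained, including its constant, uniformly in $k$ (Theorems 1 and 3).
2. We thereby determine the smallest known-variance boundary constant that is valid for all rules, up to $o(1)$ as $\alpha\to0$. For fixed $k$, it exceeds the constant of [17] by $\frac12\log(\pi\log(1/\alpha))+o(1)$ (Corollary 1).
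3. With unknown variances, we obtain a finite-sample version of UVAS for every rule by discounting the sample sizes. We also identify the critical size of the discount (Theorem 2 and Proposition 2).

Our proofs use mixtures of likelihood ratios [14], [8] and the associated change of measure [16]. The elementary bound $(1+b)e^{-b}$ below applies Paulson's argument to one system at a time, in the spirit of [11], [2], and we claim no novelty for it when variances are known.

Section II describes the procedures, and Section III constructs the processes used in the analysis. Section IV proves validity, Section V proves the lower bounds, and Section VI concludes.

## II. PROCEDURE

There are $k\ge2$ systems. The observations $X_{jl}\sim N(\mu_j,\sigma_j^2)$, with $\sigma_j>0$, are independent over both $j$ and $l$, so common random numbers are excluded. We assume $\mu_1-\delta\ge\max_{j\ge2}\mu_j$. The current sample size, sample mean and sample variance of system $j$ are $n_j$, $\bar X_j$ and $S_j^2$.

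PROCEDURE 1 (KNOWN VARIANCES)

**Step 1.** *Setup.* Choose $L>0$ and let $I=\{1,\dots,k\}$. Take $n_0=1$ observation from each system. Throughout, let $v_j=\sigma_j^2/n_j$.

**Step 2.** *Comparison.* Take one observation from the system in $I$ chosen by the sampling rule, and update its statistics. Set $I_{old}=I$. Remove from $I$ each $j$ for which some other $i\in I_{old}$ satisfies
$$\bar X_i-\bar X_j\ge\max\Big\{0,\ \frac L\delta(v_i+v_j)-\frac\delta2\Big\}.\tag{II.1}$$

**Step 3.** *Stopping Rule.* If one system remains, select it. Otherwise repeat Step 2.

PROCEDURE 2 (UNKNOWN VARIANCES)

**Step 1.** *Setup.* Choose $L>0$, a discount $d>L$ and an integer $n_0>d+1$. Let $I=\{1,\dots,k\}$ and take $n_0$ observations from each system. Throughout, let
$$v_j=\frac{S_j^2}{n_j-1-d},$$
where $S_j^2$ uses all $n_j$ observations.

**Steps 2 and 3** are those of Procedure 1.

The elimination rules of KVAS and UVAS correspond to $L=-\log[2-2(1-\alpha)^{1/(k-1)}]$, with $d=-1$ for UVAS.

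### A. Sampling Rule

A *sampling rule* chooses a member of $I$ as any measurable function of the past observations and of independent randomization. This includes the rules of [4] and [17]. We write
$$\mathrm{PICS}=\Pr\{\text{system 1 is eliminated}\}.$$
Ties have probability zero, so $I$ is never empty. If the procedure stops almost surely, its probability of correct selection is $1-\mathrm{PICS}$.

*Remark 1:* Since $v_j\to0$ as $n_j\to\infty$, two systems cannot both be sampled forever. Any rule therefore stops almost surely if it is made to sample a least-sampled survivor at steps $1,4,9,\dots$.

Throughout, we write
$$b=L-\log(k-1),\qquad K=K_k(b)=\sqrt{L/\pi}\,\arcsin\sqrt{b/L}\quad(b>0).$$
Because $x\le\arcsin x\le\pi x/2$ on $[0,1]$,
$$\sqrt{b/\pi}\le K\le\tfrac12\sqrt{\pi b}.\tag{II.2}$$

## III. CONSTRUCTION OF THE LIKELIHOOD-RATIO PROCESSES

From now on we rescale the data so that $\delta=1$. Define
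$$s_j=n_j/\sigma_j^2,\qquad W_1=s_1(\mu_1-\bar X_1),\qquad W_j=s_j(\bar X_j-\mu_j)\quad(j\ge2).$$
Then $\exp(xW_j-x^2s_j/2)$ is the likelihood ratio for moving $\mu_j$ by $x$, downward if $j=1$ and upward otherwise.

To measure underestimation of the variance, let $R_j=s_jv_j$. Regarding each quantity as a function of the sample size $n\ge n_0$, put
$$U_j(n)=L\max_{n_0\le n'\le n}(1-R_j(n'))^+,\qquad V_j=W_j+U_j,\qquad x_j=\frac{2(V_j-L)}{s_j}.$$
Let $U_j^*=\sup_nU_j(n)$ and $M_j=\sup_nx_j(n)$, with suprema over the whole infinite output sequence of system $j$. These variables do not depend on the sampling rule and are independent across systems. By the strong law of large numbers, $M_j\ge0$.

Set $\gamma=1$ for Procedure 1, in which $U_j=0$, and $\gamma=d/(d-L)$ for Procedure 2.

**Lemma 1:** Whatever the means, $\mathrm E\,e^{U_j^*}\le\gamma$. Moreover, $\Pr\{M_j\ge x\}\le\gamma^xe^{-Lx}$ for $0\le x\le1$.

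*Proof:* The first claim needs proof only for Procedure 2. Put $\nu=n-1$. By the Helmert transformation, $Q_\nu=\nu S_j^2/\sigma_j^2$ is a random walk with independent $\chi_1^2$ increments, whatever the mean. Also $R_j\ge Q_\nu/(\nu-d)$.

Fix $u\in(0,L)$ and let $g=1-u/L$. Choose $y>0$ with $y/(e^y-1)=g$, and put $\zeta=(e^y-1)/2$. Then $\mathrm E\,e^{\zeta(g-\chi_1^2)}=1$, so $e^{\zeta(g\nu-Q_\nu)}$ is a nonnegative martingale starting at 1.

If $U_j^*>u$, then $Q_\nu<g(\nu-d)$ for some $\nu$, and the martingale exceeds $e^{yd/2}$. The inequality $y/(e^y-1)\ge1-y/2$ gives $y/2\ge u/L$. By the maximal inequality,
$$\Pr\{U_j^*>u\}\le e^{-ud/L}.$$
Since $U_j^*\le L$, integration gives $\mathrm E\,e^{U_j^*}\le1+(d/L-1)^{-1}=\gamma$.

For the second claim, let $0<x\le1$ and stop at the first $n$ with $x_j(n)>x$. At that time, $xW_j-x^2s_j/2\ge x(L-U_j^*)$. Changing to the shifted mean and using Jensen's inequality gives
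$$\Pr\{M_j>x\}\le e^{-xL}\,\mathrm E\,e^{xU_j^*}\le\gamma^xe^{-xL}.$$
Continuity of the bound completes the proof. ■

Now fix $i\ge2$ and put
$$s=s_1+s_i,\qquad p=s_i/s,\qquad q=1-p,\qquad t=s_1s_i/s=spq,\qquad Y=V_1-V_i.$$
Let $\Pr_\lambda$ be the law under which $\mu_1$ is lowered by $\lambda$ and $\mu_i$ is raised by $1-\lambda$. The sampling rule cancels from the likelihood ratio, whose logarithm is
$$\ell(\lambda)=\lambda W_1+(1-\lambda)W_i-\tfrac12A(\lambda),$$
where
$$A(\lambda)=\lambda^2s_1+(1-\lambda)^2s_i=t+s(\lambda-p)^2.$$
Thus, for a stopping time $\tau$ and any $\Xi\ge0$ determined by the history up to $\tau$,
$$\mathrm E[\Xi e^{\ell(\lambda)};\tau<\infty]=\mathrm E_\lambda[\Xi;\tau<\infty],\tag{III.1}$$
with $\ell$ evaluated at $\tau$.

Let $U(\lambda)=\lambda U_1+(1-\lambda)U_i$ and $f(\lambda)=\ell(\lambda)+U(\lambda)$. For $\lambda\in[0,1]$, convexity and Lemma 1 show that the supremum of $e^{U(\lambda)}$ over time has $\Pr_\lambda$-expectation at most $\gamma$. Direct expansion gives
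$$f(\lambda)=f(p)+(\lambda-p)Y-\tfrac s2(\lambda-p)^2,\tag{III.2}$$
$$f(\lambda)=L+\tfrac12\lambda s_1(x_1-\lambda)+\tfrac12(1-\lambda)s_i(x_i-1+\lambda).\tag{III.3}$$

Let $\tau$ be the step at which system 1 is eliminated. Let $\mathcal E_i$ be the event that $\tau<\infty$ and system $i$ eliminates it. On this event, quantities are evaluated at $\tau$.

**Lemma 2:** On $\mathcal E_i$, we have $f(p)\ge\max\{L,t/2\}$ and $x_1+x_i\ge1$. If also $x_1\in[0,1]$, then $f\ge L$ between $x_1$ and $p$.

*Proof:* Using (II.1), $\mu_1-\mu_i\ge1$, $U_j\ge0$ and $LR_j\ge L-U_j$, we obtain
$$V_1/s_1+V_i/s_i\ge\max\{1,\ \tfrac12+L/t\}.$$
This gives the first two claims, since $t/s_1=p$ and $t/s_i=q$. If $x_1\in[0,1]$, then (III.3) gives $f(x_1)\ge L$. The last claim follows because $f$ is concave. ■

The next lemma is the main estimate. It mixes the likelihood ratios with the arcsine weight
$$w(\lambda)=\sqrt{\frac{L}{\pi\lambda(1-\lambda)}},\qquad0<\lambda<1,$$
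for which $\int_0^{b/L}w=2K$.

**Lemma 3:** Let $b\ge20$, $\kappa=\frac12\log b$, $p_0=\kappa/L$ and $p_1=(b-\kappa)/L$. Then
$$\Pr\{\mathcal E_i,\ p_0\le p\le p_1\}\le(4\gamma-3)(K+2\kappa+4)e^{-L}.$$

*Proof:* *Step 1: a pathwise inequality.* Work on the stated event. Put
$$T=\max\{t,2L\},\qquad y=T-2L,\qquad\eta=\sqrt{2\kappa pq/T}.$$
Since $p_1\le1-p_0$, we have $\eta^2\le p_0pq\le\min(p,q)^2$. Define
$$G=\{\lambda:\ |\lambda-p|<\eta,\ (\lambda-p)Y\ge-\log(2\sqrt2)\}\subset(0,1).$$
For $0<x<\eta$,
$$\sum_\pm w(p\pm x)\,e^{\pm xY}\,\mathbf 1_G(p\pm x)\ge2w(p).$$
Indeed, if $|xY|\le\log(2\sqrt2)$, both points lie in $G$. The inequality then follows from the arithmetic–geometric mean inequality and the log-convexity of $w$. Otherwise the term with positive exponent suffices, because $x<\min(p,q)$ implies $w(p\pm x)\ge w(p)/\sqrt2$.

Now use (III.2), $f(p)\ge T/2$ and $s\le T/(pq)$:
$$\int_Gwe^{f}\,d\lambda\ \ge\ e^{T/2}w(p)\int_{-\eta}^{\eta}e^{-Tx^2/(2pq)}dx\ =\ e^{T/2}\sqrt{2L/T}\,\operatorname{erf}\sqrt\kappa.$$
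Since $\sqrt{2L/T}\ge e^{-y/(4L)}\ge e^{-y/6}$, it follows that
$$\int_Gw(\lambda)\,e^{\ell(\lambda)}\,e^{U(\lambda)-y/3}\,d\lambda\ \ge\ e^L\operatorname{erf}\sqrt\kappa.\tag{III.4}$$

We also have
$$\arcsin\sqrt{p+\eta}-\arcsin\sqrt p\le\frac{\sqrt q-\sqrt{q-\eta}}{\sqrt p}\le\frac{\eta}{\sqrt{pq}}\le\sqrt{p_0}.$$
As $p\le b/L$, the set $G$ lies in a nonrandom interval $(0,\lambda^*)\subset(0,1)$ with
$$\int_0^{\lambda^*}w\le2K',\qquad K'=K+\sqrt{\kappa/\pi}.$$

*Step 2: a first-passage bound for fixed $\lambda$.* Let $m=L-\kappa-2$. Let $H(\lambda)$ be the value of $A(\lambda)$ at the first step with $\ell(\lambda)\ge m$, or $\infty$ if there is none. Put
$$\psi(h)=\exp\{-(h-2L-2\kappa)^+/3\}.$$

For $\lambda\in G$ we have $s(\lambda-p)^2\le2\kappa$. Hence
$$f(\lambda)\ge L-\kappa-\log(2\sqrt2),\qquad A(\lambda)\le2L+y+2\kappa.$$
If $U(\lambda)\le\log2$, then $\ell(\lambda)\ge m$, and so $e^{-y/3}\le\psi(H(\lambda))$. If $U(\lambda)>\log2$, then $e^{U(\lambda)}\le2(e^{U(\lambda)}-1)$. In both cases,
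$$e^{U(\lambda)-y/3}\le\psi(H(\lambda))+2(e^{U(\lambda)}-1).\tag{III.5}$$

Under $\Pr_\lambda$, given the past and the next system sampled, the increment of $\ell(\lambda)$ is $N(\Delta A/2,\Delta A)$, where $\Delta A$ is the increment of $A(\lambda)$. Interpolate by independent Brownian bridges. A continuous local martingale is a Brownian motion run at its quadratic variation [13, Ch. V]. Hence, on an enlarged space,
$$\ell(\lambda)=\mathbf B(A(\lambda))+A(\lambda)/2$$
for a standard Brownian motion $\mathbf B$. This holds for every sampling rule, because $\lambda$ is fixed.

Consequently $H(\lambda)\ge H$, where $H$ is the time at which $\mathbf B(h)+h/2$ first reaches $m$. This time has the inverse Gaussian density $m(2\pi h^3)^{-1/2}e^{-(m-h/2)^2/(2h)}$, and
$$\Pr\{H\le2m\}=\tfrac12+e^m\Phi(-\sqrt{2m})\le\tfrac12+\frac1{2\sqrt{\pi m}};$$
see [16, Ch. III]. For $h\ge2m$ the density is at most $1/(4\sqrt{\pi m})$, and $\int_{2m}^\infty\psi=4\kappa+7$. Therefore
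$$\mathrm E_\lambda\psi(H(\lambda))\le\frac12+\frac{\kappa+9/4}{\sqrt{\pi m}}.$$

*Step 3: integration.* Take expectations in (III.4), and apply Tonelli's theorem, (III.1) and (III.5). The probability in the lemma is at most
$$\frac{2K'e^{-L}}{\operatorname{erf}\sqrt\kappa}\Big[\frac12+\frac{\kappa+9/4}{\sqrt{\pi m}}+2(\gamma-1)\Big]\le(4\gamma-3)e^{-L}\,\frac{K'+(\kappa+9/4)\,2K'/\sqrt{\pi m}}{\operatorname{erf}\sqrt\kappa}.$$

For $b\ge20$ we have $m\ge0.82b$ and $K'\le1.175\cdot\frac12\sqrt{\pi b}$, so $2K'/\sqrt{\pi m}\le1.3$. Also $\sqrt{\kappa/\pi}\le0.47\kappa$. The tail bound $1-\operatorname{erf}\sqrt\kappa\le e^{-\kappa}/\sqrt{\pi\kappa}$ gives
$$1/\operatorname{erf}\sqrt\kappa\le1+0.52/\sqrt b\le1.12.$$
By (II.2), the last fraction in the probability bound is thus at most
$$K+0.47+1.12(1.77\kappa+2.925)\le K+2\kappa+4.\qquad■$$

## IV. STATISTICAL VALIDITY

Both theorems assume the model of Section II. They hold for every $k\ge2$, every $\delta>0$, all variances and every sampling rule.

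**Theorem 1:** For $b>0$, Procedure 1 has $\mathrm{PICS}\le(1+b)e^{-b}$. For $b\ge20$,
$$\mathrm{PICS}\le\big(K_k(b)+2\log b+8\big)e^{-b}.$$

**Theorem 2:** For $b>0$ and $d>L$, Procedure 2 has $\mathrm{PICS}\le\frac d{d-L}(1+b)e^{-b}$. If also $b\ge20$,
$$\mathrm{PICS}\le\frac{d+3L}{d-L}\big(K_k(b)+2\log b+8\big)e^{-b}.$$

*Proof of Theorems 1 and 2:* In both theorems, the factors multiplying the two bounds are $\gamma$ and $4\gamma-3$. We may assume $\gamma<e^b$, since otherwise the bounds exceed 1. Put $c=L-\log\gamma$ and $b'=b-\log\gamma$.

By Lemma 1, the independent variables $c\min(M_j,1)$ are stochastically dominated by standard exponentials. Hence, for $x\in[0,1]$,
$$\begin{aligned}\Pr\Big\{M_1\ge x,\ M_1+\max_{i\ge2}M_i\ge1\Big\}&\le\int_{cx}^\infty e^{-y}\min\{1,(k-1)e^{y-c}\}\,dy\\&\le\big(1+(b'-cx)^+\big)\gamma e^{-b}.\end{aligned}\tag{IV.1}$$
By Lemma 2, elimination of system 1 implies $M_1+\max_{i\ge2}M_i\ge1$. Taking $x=0$ proves the first bound of each theorem.

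Now let $b\ge20$ and use the notation of Lemma 3. If some $\mathcal E_i$ occurs, one of four cases holds.

(a) $x_1\ge p_1$. Since $b'-cp_1\le\kappa$, (IV.1) bounds the probability of this case, for all $i$ together, by $(1+\kappa)\gamma e^{-b}$.

(b) $x_1\le p_0$. Then $M_i\ge1-\min(M_1,p_0)$. For each $i$, this has probability at most
$$e^{-c}\,\mathrm E\,e^{c\min(M_1,p_0)}\le e^{-c}\int_0^\infty e^{\min(y,\kappa)-y}dy=(1+\kappa)\gamma e^{-L}.$$

(c) $p_0<x_1<p_1$ and $p\notin[p_0,p_1]$. By Lemma 2, $f(p_0)\ge L$ or $f(p_1)\ge L$. For fixed $\lambda\in[0,1]$, (III.1) gives
$$\Pr\{\tau<\infty,\ f(\lambda)\ge L\}\le e^{-L}\mathrm E_\lambda[e^{U(\lambda)};\tau<\infty]\le\gamma e^{-L}.$$
So this case has probability at most $2\gamma e^{-L}$ for each $i$.

(d) $p\in[p_0,p_1]$. This case is bounded by Lemma 3.

Sum over $i$, using $(k-1)e^{-L}=e^{-b}$ and $\gamma\le4\gamma-3$. This gives
$$\mathrm{PICS}\le(4\gamma-3)(K+4\kappa+8)e^{-b},$$
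and $4\kappa=2\log b$. ■

*Remark 2:* The second bounds concern very high confidence levels. At customary levels, the first bounds should be used. For $\alpha=0.05$, Procedure 1 is valid with $L=\log(k-1)+4.75$. Procedure 2 is valid with $L=\log(k-1)+5.1$ and $d=4L$, which for $k=10$ allows $n_0=31$. None of these choices depends on $\delta$ or on the variances.

## V. SHARPNESS

Let $\beta_k(L)$ be the supremum of PICS for Procedure 1 over all sampling rules and all configurations of Section II. The rules below are tailored to one configuration and serve only to bound $\beta_k(L)$ from below. Requiring almost sure termination would not change this supremum, since a rule can switch to equal allocation after arbitrarily many steps.

### A. A Lower Bound for Every Boundary Constant

**Lemma 4** ([3]): A Brownian motion with drift $-\Delta<0$ leaves the triangle $|x|<a-\Delta s/2$, where $a>0$, through its upper side with probability $\frac12e^{-a\Delta}$.

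**Proposition 1:** Let $\xi\sim\chi_1^2/2$. For all $k\ge2$ and $L>0$,
$$\beta_k(L)\ge1-\mathrm E\Big[\big(1-\tfrac12e^{-(L-\xi)^+}\big)^{k-1}\Big]\ge1-\exp(-\tfrac12e^{-b}).$$

*Proof:* Take $\mu=(1,0,\dots,0)$ and $\sigma_j^2=1/h$. Then $W_j=\mathbf B_j(s_j)$ for independent Brownian motions observed at multiples of $h$. Sample system 1 until $W_1\ge2L$. Afterwards, always sample the lowest-indexed other survivor. We let $h\to0$.

If system $j$ has one observation, then for any other system $j'$,
$$|\bar X_j-\bar X_{j'}|\le1+\frac{|\mathbf B_j(h)|}h+\frac L{s_{j'}}+\sup_{s>0}\frac{|\mathbf B_{j'}(s)|-L}s.$$
The supremum is almost surely finite. For small $h$, the right side is therefore below the threshold $L/h+L/s_{j'}-\frac12$. So systems with one observation take part in no elimination, and system 1 meets the others one at a time.

Let $T_0$ be the time at which $\mathbf B_1$ first reaches $2L$. By the reflection principle, $\xi=2L^2/T_0\sim\chi_1^2/2$. At the end of the first phase, $(s_1,W_1)\to(T_0,2L)$ almost surely. Put $\Delta=1-\xi/L$.

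In the limit, system $j$ beats system 1 exactly when $\mathbf B_j(s)-\Delta s$ leaves the region $|x|<L-\Delta s/2$ upward. Almost surely, the exit time is finite, the exit is not at a vertex, and the path crosses the boundary immediately after touching it. Hence the discrete outcome converges to the continuous one.

If $\Delta>0$, Lemma 4 gives upward probability $\frac12e^{-(L-\xi)}$. If $\Delta<0$, the drift is positive and the region is symmetric, so this probability is at least $\frac12$. The $k-1$ comparisons are independent given $T_0$, and bounded convergence gives the first inequality. The second follows from $(L-\xi)^+\le L$. ■

For $k=2$, the first bound equals
$$\sqrt{L/\pi}\,e^{-L}+\tfrac12\Pr\{\chi_1^2>2L\}.$$
At $\alpha=0.05$, the constant of [17] is $L=\log10$, and this value exceeds $0.101$.

### B. The Asymptotic Worst Case

**Theorem 3:** As $b\to\infty$, uniformly in $k\ge2$,
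$$\beta_k(L)=(1+o(1))\,K_k(b)\,e^{-b}.$$

*Proof:* The upper bound follows from Theorem 1 and (II.2).

For the lower bound, take $\mu=(1,0,\dots,0)$ and $\sigma_j^2=L$, so that each observation adds $h=1/L$ to $s_j$. Put $z=2L-b^{3/4}$. While system 1 survives, use the following rule.

- In the first phase, sample system 1 until $W_1\ge z$.
- Afterwards, let $j$ be the lowest-indexed other survivor. Sample $j$ if $W_j<W_1$, and sample system 1 otherwise.

Let $F_i$ be the event that $i$ eliminates system 1 at a step with $I_{old}=\{1,i,i+1,\dots,k\}$. These events are disjoint. It suffices to prove
$$\liminf\ e^L\Pr\{F_i\}/K\ge1$$
along any sequence of triples $(b,k,i)$ with $b\to\infty$. Passing to a subsequence, assume $\rho=b/L\to\rho_0\in[0,1]$.

Here $U_j=0$, so (III.2) gives
$$\Gamma:=\Big(\int_{\mathbb R}e^{\ell(\lambda)}d\lambda\Big)^{-1}=\sqrt{\frac s{2\pi}}\exp\Big\{-\ell(p)-\frac{Y^2}{2s}\Big\}.$$
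By (III.1),
$$\Pr\{F_i\}=\int_{\mathbb R}\mathrm E_\lambda[\Gamma;F_i]\,d\lambda\ge\rho\int_0^1\mathrm E_{\rho y}[\Gamma;F_i]\,dy.$$
We shall show that, for fixed $y\in(0,1)$ and $\lambda=\rho y$,
$$\mathrm E_\lambda[\Gamma;F_i]\ge(\tfrac12-o(1))\,w(\lambda)e^{-L}.\tag{V.1}$$
The function
$$\frac{\rho\,w(\rho y)}K=\frac{\sqrt\rho}{\arcsin\sqrt\rho}\cdot\frac1{\sqrt{y(1-\rho y)}}$$
converges pointwise to a function with integral 2 on $(0,1)$. So (V.1) and Fatou's lemma will prove the theorem.

In the rest of the proof, probabilities and stochastic orders refer to $\Pr_\lambda$. Put $\bar\lambda=1-\lambda\ge1-y$, and note that $\lambda L=yb\to\infty$. With independent Brownian motions, we can write
$$W_1=\lambda s_1+\mathbf B_1(s_1),\qquad W_i=\bar\lambda s_i+\mathbf B_i(s_i),\qquad W_j=\mathbf B_j(s_j)\quad(j\ne1,i).$$

*Step 1: sample sizes when only systems 1 and $i$ are present.* Put $a_1=2L/\lambda$, $a_i=2L/\bar\lambda$ and $u_j=s_j/a_j$. For $j\in\{1,i\}$, three estimates hold uniformly on $u_j\le3$.

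1. $\mathbf B_j(s_j)=O_p(\sqrt{a_j})=o_p(L)$, so $W_j=2L(u_j+o_p(1))$.
2. All one-step increments of $W_j$ are $o_p(1)$. Indeed, there are $O(L^3)$ of them, each normal with mean and variance at most $1/L$.
3. The largest fall of $W_j$ below an earlier value is $o_p(\sqrt{a_j})$. Indeed, as a function of $u_j$, the process $W_j/\sqrt{a_j}$ is a Brownian motion whose drift $2L/\sqrt{a_j}$ tends to infinity.

Run the rule without elimination until $t\ge2L$. The first phase ends with $W_1=z+o_p(1)$ and $u_1=1+o_p(1)$. Until $W_i$ catches up with $W_1$, only system $i$ is sampled, and $u_i\le1+o_p(1)$.

After the catch-up, the trailing walk is always the one sampled. So $|Y|$ is at most one increment plus one fall, which gives
$$Y=o_p(\sqrt{a_1+a_i})\quad\text{and}\quad u_1-u_i=o_p(1).\tag{V.2}$$
Now $t=2L/(\lambda/u_1+\bar\lambda/u_i)$. Hence $t$ reaches $2L$ while $u_1,u_i\le1+o_p(1)$, within the range of the three estimates. Moreover, at any step of this run with $t=2L(1+o_p(1))$, both $u_1$ and $u_i$ equal $1+o_p(1)$.

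*Step 2: the elimination in the two-system run.* The comparison statistic is
$$J=t(\bar X_i-\bar X_1)=p\mathbf B_1(s_1)+q\mathbf B_i(s_i).$$
An elimination occurs as soon as $|J|\ge(L-t/2)^+$. Since $J=o_p(L)$ uniformly, this happens with $t=2L(1+o_p(1))$. At that step, Step 1 and the continuity of Brownian paths give
$$s=(1+o_p(1))\frac{2L}{\lambda\bar\lambda},\qquad J=\lambda\mathbf B_1(a_1)+\bar\lambda\mathbf B_i(a_i)+o_p(\sqrt L).$$
The leading term of $J$ is $N(0,2L)$. So system $i$ wins with probability tending to $\frac12$.

Work on this event. Then
$$\ell(p)=pW_1+qW_i-t/2=J+t/2\ge L,$$
while the same expression was below $L$ one step earlier. One step changes $t$ by at most $h$, changes $p$ by $O(h/s)$, and changes a walk by $o_p(1)$. Since $Y=O_p(L)$, we obtain $\ell(p)=L+o_p(1)$.

Next we show that $Y^2/s=o_p(1)$. After the catch-up, this is (V.2). Before it, $Y>0$ and $W_1=z+o_p(1)$. Since $pW_1+qW_i=2\ell(p)-J=2L+O_p(\sqrt L)$,
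$$0<qY=W_1-(pW_1+qW_i)=-b^{3/4}+O_p(\sqrt L).$$
If $\rho_0>0$, then $b^{3/4}/\sqrt L\to\infty$, so this case has vanishing probability. If $\rho_0=0$, then $Y=O_p(\sqrt L)$ and $s/L\to\infty$ in probability.

Therefore $\Gamma=(1+o_p(1))w(\lambda)e^{-L}$ on the event that $i$ wins.

*Step 3: the other systems do not interfere.* Recall that $k\le1+e^L$. We use the line-crossing formula
$$\Pr\{\mathbf B(s)\ge a+cs\text{ for some }s\}=e^{-2ac}\qquad(a,c>0).$$
Outside an event of probability at most $4ke^{-L^3/32}\to0$, every system satisfies
$$|\mathbf B_j(h)|\le L/4\quad\text{and}\quad|\mathbf B_j(s)|<L+L^2s/4\ \text{ for all }s.$$
All means under $\Pr_\lambda$ lie in $[0,1]$. So, if $j$ has one observation and $j'$ is any other system,
$$|\bar X_j-\bar X_{j'}|\le1+L^2/2+L/s_{j'}<L^2+L/s_{j'}-\tfrac12.$$
Thus systems with one observation take part in no elimination.

Now condition on the output of system 1 in the first phase. At its end, $\lambda'=W_1/s_1$ and $\lambda''=2L/s_1$ both equal $\lambda(1+o_p(1))$. For $1<j<i$, the threshold for comparing $j$ with this frozen state vanishes by time $s^*=2L/(1-\lambda'')+h$.

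Hence system 1 eliminates $j$, without being sampled again, unless one of two events occurs. The first is that $\mathbf B_j$ reaches $z$ by time $s^*$. The second is that $\mathbf B_j(s)\ge L+\frac12(1-2\lambda'+\lambda'')s$ for some $s$. Their total conditional probability is at most
$$e^{-z^2/(2s^*)}+e^{-L(1-2\lambda'+\lambda'')}=e^{-L+yb+o_p(b)}.$$
Summing over at most $e^{L-b}$ systems gives $e^{-(1-y)b+o_p(b)}$, which tends to zero in probability.

With probability tending to one, the full run therefore reaches $I=\{1,i,\dots,k\}$ with system 1 unchanged since the first phase. It then coincides with the two-system run until that pair is resolved. Step 2 now gives (V.1). ■

**Corollary 1:** Let $L^*(k,\alpha)=\inf\{L>0:\beta_k(L)\le\alpha\}$. As $\alpha\to0$, uniformly in $k$,
$$L^*(k,\alpha)=\log\frac{k-1}\alpha+\log K_k\Big(\log\frac1\alpha\Big)+o(1).$$
In particular, for fixed $k$,
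$$L^*(k,\alpha)=\log\frac{k-1}{2\alpha}+\frac12\log\Big(\pi\log\frac1\alpha\Big)+o(1).$$
If $d/L\to\infty$, Procedure 2 has $\mathrm{PICS}\le\alpha$ for all rules with some $L=L^*(k,\alpha)+o(1)$.

*Proof:* Put $a=\log(1/\alpha)$ and fix $\varepsilon>0$. The ratio $K_k(b)/\sqrt b$ is a positive continuous function of $b/L\in[0,1]$. So $K_k(b)/K_k(a)\to1$ uniformly in $k$ whenever $b/a\to1$. By Theorems 1 and 2, the choice $b=a+\log K_k(a)+\varepsilon$ is therefore valid for small $\alpha$.

Conversely, suppose $\beta_k(L)\le\alpha$ with $b\le a+\log K_k(a)-\varepsilon$. Proposition 1 gives $b\ge a-1$ for small $\alpha$, so $b/a\to1$. Theorem 3 then gives $\beta_k(L)\ge(1-o(1))e^\varepsilon\alpha$, a contradiction. ■

### C. The Size of the Discount

By Theorem 2, a discount $d=\theta L$ with fixed $\theta>1$ costs only a constant factor in the error bound. For $\theta<1$, the exponent itself changes.

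**Proposition 2:** Fix $\theta\in[0,1)$. Run Procedure 2 with $k=2$ and alternating sampling, but with $-1\le d\le\theta L$ and $\max\{1,d+1\}<n_0\le L$. There are a fixed configuration and a constant $c<1$ such that $\mathrm{PICS}\ge e^{-cL}$ for all large $L$.

*Proof:* Let $\omega\ge1$ and $0<\varepsilon<(1-\theta)/4$. Let system 2 be $N(0,\varepsilon)$. Let system 1 be $N(1,\omega+1)$ under $\Pr$, and $N(0,\omega)$ under $\Pr'$. Put $n=\lceil(\theta+2\omega+4\varepsilon)L\rceil$.

Under $\Pr'$, with $n$ observations from each system, $L(v_1+v_2)<\frac12$ with probability tending to one. In that case the procedure has stopped by then. Let $F$ be the event that system 1 is eliminated using at most $n$ observations per system. Negating all the data preserves $\Pr'$ and the sample variances, and it reverses the decision. Hence $\Pr'\{F\}\to\frac12$.

By the law of large numbers under $\Pr'$, the first $n$ observations of system 1 satisfy
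$$\log\frac{d\Pr'}{d\Pr}=\frac n2\log(1+1/\omega)+o_p(L).$$
Changing measure gives $\Pr\{F\}\ge e^{-(c_0+o(1))L}$, where
$$c_0=\Big(\omega+\frac\theta2+2\varepsilon\Big)\log\Big(1+\frac1\omega\Big)=1-\frac{1-\theta-4\varepsilon}{2\omega}+O(\omega^{-2}).$$
Choose $\omega$ so large that $c_0<1$, and take $c\in(c_0,1)$. ■

In particular, the UVAS elimination rule with its original constant and a fixed $n_0$ is not valid in finite samples under equal allocation.

## VI. CONCLUSION

For independent normal systems, the triangular region can be combined with any sampling rule, and with continuously updated variances, while keeping a finite-sample guarantee. With known variances, the worst-case error is asymptotically $K_k(b)e^{-b}$, uniformly in the number of systems. With unknown variances, the same leading upper bound holds once the discount is large compared with $L$.

The lower bounds concern the statistic (II.1) and the class of all sampling rules. They do not apply to statistics built from stagewise differences, as in [6]. Nor do they decide whether the particular rule of KVAS is valid with its original, smaller constant. That question remains open here, as does the exact value of $\beta_k(L)$ at customary confidence levels.
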